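\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Price of One Energy per Coordinate: A $2+\Theta(1/n)$ Learning Rate Threshold for the VAV Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Vector Auxiliary Variable (VAV) method gives every coordinate its own energy variable, and it is recommended for its tolerance of large learning rates. We ask how the number $n$ of energy variables affects the learning rates $\eta$ at which the method converges on all $L$-smooth losses. With exact gradients and the default relaxation parameter, one variable guarantees convergence for $\eta L\le 3.6$, well past the limit $2$ of gradient descent. With $n$ variables, the threshold is $2+\Theta(1/n)$. Our convergence guarantees need neither convexity nor a positive lower bound on the loss, and they keep each energy within a constant factor of the loss. The matching failure occurs on strongly convex quadratics: one coordinate exhausts its energy, and the iterates stay away from the minimizer forever. When the dominant eigenvector is random, this happens with high probability already at $\eta L=2+O(\log n/n)$. Replacing the energies by their minimum after each step keeps coordinatewise learning rates and restores convergence for $\eta L\le 2.94$ in every dimension.
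\end{abstract}

\section{Introduction}
Gradient descent converges on every $L$-smooth loss that is bounded below when its learning rate is less than $2/L$, and it can diverge at any larger rate. Energy-based optimizers aim to loosen this restriction. They multiply the learning rate by the ratio of an auxiliary variable to the square root of the loss, and the auxiliary variable can only decrease. Zhang, Moya and Lin \cite{vav} argue that one such variable is too coarse for a large model. Their VAV method uses one per coordinate, and they report convergence at learning rates where gradient descent diverges. This paper examines whether the extra variables widen the range of safe learning rates. They turn out to narrow it, and the guaranteed advantage over gradient descent is inversely proportional to their number.

\subsection{Problem Setting}
We study
\[
\min_{x\in\mathbb R^d} f(x),
\]
where $\nabla f$ is $L$-Lipschitz and $f^*=\inf f\ge -c$ for a given shift $c\ge0$. The coordinates are divided into $n$ nonempty blocks, each with one auxiliary variable. The case $n=d$ is VAV, and $n=1$ is the relaxed scalar auxiliary variable (RSAV) method. Gradients are exact and the learning rate $\eta$ is constant. We write $K=\eta L$.

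Fix $c$ and the relaxation parameter $\psi\in(0,1)$, whose defaults in \cite{vav} are $0$ and $0.95$. The \emph{threshold} $K_n$ is the supremum of the numbers $\bar K$ such that $\nabla f(x_t)\to0$ whenever $\eta L\le\bar K$, for all such losses, all partitions into $n$ blocks and all initial points. Our question is how $K_n$ depends on $n$.

\subsection{Previous Works}
Scalar auxiliary variables were introduced for gradient flows in \cite{sav}, and the relaxation step is due to \cite{jiang}. The optimizers built on these ideas include the unrelaxed AEGD method \cite{aegd}, RSAV \cite{rsav}, and the elementwise relaxed scheme of \cite{ersav}, which \cite{vav} applies to mini-batch training.

The global convergence results that we know for these schemes keep the energy above a positive constant. Put $\Lambda=(f^*+c)/(f(x_0)+c)$. The condition for elementwise AEGD in \cite[Lemma 3.11]{aegd} forces $K<4\Lambda/n$. The step size bound for the elementwise relaxed scheme in \cite[Theorem 3.3]{ersav} needs $\Lambda>0$ and has the sum of all $n$ energies in its denominator. For a preconditioned RSAV scheme, \cite[Lemma 4.4]{sagawa} assumes $K\le(1-\psi)\Lambda$. Feng and Liu \cite[Remark 3.4]{feng} reach $K<4\Lambda$ for scalar unrelaxed schemes with the standard initialization. Their range goes past $2$ when $c$ is large compared with the initial gap. All four conditions become empty when $f^*+c=0$. Local stability of a related scalar method is characterized in \cite{pullback}. Liu and Tian \cite{aegd} observed numerically that the energy of AEGD collapses above a problem-dependent learning rate. We know of no earlier result that determines how a threshold depends on $n$.

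\subsection{Our Contribution}
\begin{itemize}
\item \textbf{Threshold of Sharp Order:} For every $\psi\in(3/4,1)$ we prove
\[
2+\frac{2\psi-3/2-o(1)}{n}\ \le\ K_n\ \le\ 2+\frac{8+o(1)}{n},
\qquad\text{whereas}\qquad K_1\ge 8\psi-4 .
\]
\item \textbf{Two-Sided Tracking of the Loss:} In an explicit range containing $K\le2$, every energy satisfies $r^2\le f+c\le4r^2$ at all times. This gives convergence rates with no condition on $\Lambda$. For exact gradients, it also proves the observation in \cite{vav} that $r^2$ follows the loss closely from below.
\item \textbf{Stalling on Quadratics:} We give a criterion, in terms of the dominant eigenvector, under which VAV never approaches the minimizer of an ill-conditioned strongly convex quadratic. A random eigenvector meets it with high probability.
\item \textbf{A Dimension-Free Repair:} Taking one minimum per step restores a margin over gradient descent that is independent of $n$.
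\end{itemize}

\section{VAV method}
Let $F=\sqrt{f+c}$, $F_t=F(x_t)$ and $G_t=\nabla f(x_t)$. A second subscript $i$ selects a block. Starting from $r_{0,i}=F_0$, the scheme of \cite{ersav,vav} is
\begin{subequations}\label{eq:vav}
\begin{align}
x_{t+1,i}&=x_{t,i}-\eta\,\frac{\tilde r_{t+1,i}}{F_t}\,G_{t,i},\label{eq:x}\\
\tilde r_{t+1,i}&=r_{t,i}+\frac{1}{2F_t}\langle G_{t,i},x_{t+1,i}-x_{t,i}\rangle,\\
r_{t+1,i}&=\omega_{t,i}\,\tilde r_{t+1,i}+(1-\omega_{t,i})F_{t+1}.
\end{align}
\end{subequations}
The weight $\omega_{t,i}\in[0,1]$ is minimal subject to
\[
r_{t+1,i}^2-\tilde r_{t+1,i}^2\le\frac{\psi}{\eta}\|x_{t+1,i}-x_{t,i}\|^2 .
\]
If $F_t=0$, then $x_t$ is a global minimizer and the state is kept fixed from then on.

To solve these equations, define
\[
q_{t,i}=\frac{\eta\|G_{t,i}\|^2}{2F_t^2},\qquad \theta(q)=\frac{\sqrt{1+2\psi q}}{1+q}.
\]
The function $\theta$ is strictly decreasing on $[0,\infty)$, and $\theta(0)=1$. The first two equations give
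\begin{equation}\label{eq:step}
\tilde r_{t+1,i}=\frac{r_{t,i}}{1+q_{t,i}},\qquad
\|x_{t+1,i}-x_{t,i}\|^2=2\eta q_{t,i}\tilde r_{t+1,i}^2\le\eta r_{t,i}^2 .
\end{equation}
The constraint on the weight therefore reads $r_{t+1,i}\le\theta(q_{t,i})r_{t,i}$. Either $\omega_{t,i}=0$ is admissible, or the minimal weight makes this an equality. Hence
\begin{equation}\label{eq:min}
r_{t+1,i}=\min\{F_{t+1},\ \theta(q_{t,i})\,r_{t,i}\}.
\end{equation}
Scalar relaxation is written as a minimum in the same way in \cite{pullback}. It follows that $r_{t,i}\le\min_{s\le t}F_s$, and that the energy dissipation law holds in the form
\begin{equation}\label{eq:diss}
\begin{aligned}
r_{t,i}^2-r_{t+1,i}^2&\ge\bigl(1-\theta(q_{t,i})^2\bigr)r_{t,i}^2
=q_{t,i}\bigl(q_{t,i}+2(1-\psi)\bigr)\tilde r_{t+1,i}^2\\
&\ge\frac{1-\psi}{\eta}\|x_{t+1,i}-x_{t,i}\|^2 .
\end{aligned}
\end{equation}

\section{Discussion of the Algorithm}

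\subsection{Baseline Algorithm}
Algorithm \ref{alg} is the explicit form of \eqref{eq:vav}. Its optional line is explained in Section \ref{sec:pool}.

\begin{algorithm}[h]
\caption{VAV Method, with Optional Pooling}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $x_0$, $\eta>0$, $\psi\in(0,1)$, $c\ge0$
\State $r_{0,i}=F_0$ for all $i$
\For{$t=0,1,2,\dots$}
\State $q_{t,i}=\eta\|G_{t,i}\|^2/(2F_t^2)$ for all $i$
\State $x_{t+1,i}=x_{t,i}-\eta\, r_{t,i}G_{t,i}/\bigl((1+q_{t,i})F_t\bigr)$ for all $i$
\State $r_{t+1,i}=\min\{F_{t+1},\theta(q_{t,i})r_{t,i}\}$ for all $i$
\State \emph{Pooled variant only:} replace every $r_{t+1,i}$ by $\min_j r_{t+1,j}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Role of the Parameters}
\begin{itemize}
\item \textbf{The ratio $\rho$:} Block $i$ uses the learning rate $\eta\rho_{t,i}/(1+q_{t,i})$, where $\rho_{t,i}=r_{t,i}/F_t\le1$. We bound this ratio from below, and allow $r_{t,i}$ itself to tend to zero. When $\rho_{t,i}=1$, the step is a blockwise form of the non-negative Gauss--Newton step studied in \cite{ngn,ngnd}.
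\item \textbf{The number $n$:} When $K>2$, the iterates may oscillate along a direction of high curvature. A single energy responds by shortening the whole step. With separate energies, the blocks with the largest gradients lose energy first, while the others may keep the oscillation going. The former can then run out of energy before making progress in the directions of low curvature.
\end{itemize}

\subsection{A Pooled Variant}\label{sec:pool}
\emph{Pooled VAV} replaces all energies by their minimum after each step. It still satisfies \eqref{eq:diss}, and its learning rates still vary between blocks through the factors $1/(1+q_{t,i})$. It stores one energy and needs no further evaluations of $f$ or $\nabla f$.

\section{Theoretical Analysis}\label{sec:theory}
This section states the results and explains the main steps. The proofs are in Appendix \ref{app}. Two assumptions are in force throughout.
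\begin{enumerate}
\item[(A.1)] \textbf{$L$-smoothness:} $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.
\item[(A.2)] \textbf{Nonnegative shifted loss:} $f+c\ge0$ on $\mathbb R^d$.
\end{enumerate}
Evaluating $f$ at $x_t-G_t/L$ gives $\|G_t\|^2\le2LF_t^2$, that is,
\begin{equation}\label{eq:sumq}
\sum_i q_{t,i}\le K .
\end{equation}
The descent lemma and \eqref{eq:step} give
\begin{equation}\label{eq:descent}
F_{t+1}^2\le F_t^2+\sum_iP_{t,i},\qquad
P_{t,i}=q_{t,i}\,\tilde r_{t+1,i}\,\bigl(K\tilde r_{t+1,i}-2F_t\bigr).
\end{equation}

We begin with stability. The true loss stays bounded at every learning rate, so any failure is of a different kind from the blow-up of gradient descent.

\begin{theorem}\label{thm:stable}
For all $\eta>0$ and $s\le t$, VAV satisfies $F_t\le\max\{1,K-1\}\,F_s$.
\end{theorem}

The next theorem gives convergence. We write $z_+=\max\{z,0\}$.

\begin{theorem}\label{thm:track}
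Let $\psi\in(1/2,1)$, and suppose that
\begin{equation}\label{eq:range}
K\left(1+\frac{(n-1)(K-2)_+}{2(1-\psi)}\right)\le8\psi-4 .
\end{equation}
Then $r_{t,i}^2\le f(x_t)+c\le4r_{t,i}^2$ for all $t$ and $i$. Moreover:
\begin{enumerate}
\item[(a)] $\displaystyle\sum_{t\ge0}\|\nabla f(x_t)\|^2\le\frac{20\,n\,(f(x_0)+c)}{(1-\psi)\eta}$.
\item[(b)] If $K<2$, then $f(x_{t+1})\le f(x_t)-\frac{1}{12}(2-K)\eta\|\nabla f(x_t)\|^2$.
\item[(c)] If $\|\nabla f\|^2\ge2\nu(f+c)$ everywhere for some $\nu>0$, then
\[
f(x_t)+c\le4\,(f(x_0)+c)\,(1+\eta\nu)^{-2(1-\psi)t/n}.
\]
\end{enumerate}
\end{theorem}

For $\psi\ge3/4$, part (b) gives the descent inequality of gradient descent on the whole range $K<2$, up to a factor $6$ and independently of $n$. The difficulty for $K>2$ is that the other blocks can raise the loss and so lower $\rho_{t,i}$. We charge this increase to the energy they dissipate, as Liu and Tian \cite{aegd} do with the second-order term. Only the excess $K-2$ needs to be charged, and the resulting potential stays within a constant multiple of $r_{t,i}^2$.

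For $n\ge2$, the margin above $2$ in \eqref{eq:range} vanishes as $\psi\to1$. A finer potential avoids this loss when $n$ is large.

\begin{theorem}\label{thm:large}
Let $\psi\in(3/4,1)$ and $0<\kappa<2\psi-3/2$. There is $n_0=n_0(\psi,\kappa)$ such that, for $n\ge n_0$ and $K\le2+\kappa/n$, we have $r_{t,i}^2\le f(x_t)+c\le5r_{t,i}^2$ for all $t,i$, and $\sum_t\|\nabla f(x_t)\|^2<\infty$.
\end{theorem}

We now turn to failure, with one coordinate per block. Let $w\in\mathbb R^n$ be a unit vector with no zero entry, let $B$ be symmetric positive definite, and set
\begin{equation}\label{eq:spike}
f_\mu(x)=\tfrac12\langle w,x\rangle^2+\tfrac{\mu}{2}\,x^\top Bx .
\end{equation}
For $\mu>0$ the unique minimizer is $0$. We may take $L=1+\mu\|B\|$, so $K\to\eta$ as $\mu\to0$. Put
\[
\bar q_i=\eta w_i^2,\qquad p_i=\frac{\bar q_i}{1+\bar q_i},\qquad \theta_i=\theta(\bar q_i),\qquad J=\{j:|w_j|<|w_1|\}.
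\]

\begin{theorem}\label{thm:stall}
Let $\psi\in(0,1)$, and suppose that
\begin{equation}\label{eq:crit}
\sum_{j\in J}p_j\ge2\qquad\text{and}\qquad
\Gamma:=\sum_{i=1}^np_i\left(\frac1{\theta_i}-1\right)<1-\theta_1 .
\end{equation}
Then for every $x_0$ outside a union of two hyperplanes there are $\delta,\mu_0>0$ with the following property. For all $\mu\in(0,\mu_0]$ and $c\in[0,\mu]$, the VAV iterates on $f_\mu$ satisfy
\[
\|x_t\|\ge\delta\qquad\text{for all }t\ge0 .
\]
\end{theorem}

The first condition says that the coordinates in $J$ can sustain an oscillation along $w$ by themselves. The second ensures that $r_{t,1}$ decays faster than this oscillation. By the time the weak part of the loss matters, the first coordinate has little energy left.

The main obstacle is that little energy does not by itself confine a coordinate. Inequality \eqref{eq:diss} bounds only the sum of the squared steps, so a slow drift to the minimizer remains possible. We exclude it with a general estimate, Lemma \ref{lem:late}: when $F$ is convex and the iterates are bounded, all progress made after the first $N$ steps totals $O(\sqrt{\log N/N})$.

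Together, these theorems locate the threshold.

\begin{theorem}\label{thm:main}
Fix $\psi\in(3/4,1)$ and $c\ge0$. Then $K_1\ge8\psi-4$,
\[
K_n\ge2+\frac{(1-\psi)(4\psi-3)}{n}\quad(n\ge1),\qquad
K_n\le2+\frac{10}{n-3}\quad(n\ge21),
\]
and
\[
2\psi-\tfrac32\le\liminf_{n\to\infty}n(K_n-2)\le\limsup_{n\to\infty}n(K_n-2)\le8 .
\]
The upper bounds remain true if only strongly convex quadratics on $\mathbb R^n$ are admitted.
\end{theorem}

Finally, pooling removes the dependence of the learning rate range on $n$.

\begin{theorem}\label{thm:pool}
Let $\psi\in(3/4,1)$ and $K\le\min\{8\psi-4,\ 1+2\sqrt\psi\}$. Then pooled VAV satisfies all conclusions of Theorem \ref{thm:track}, for every $n$.
\end{theorem}

\section{Examples}

\subsection{Toy Example: One Heavy Coordinate}
Take the defaults $\psi=0.95$ and $c=0$. In \eqref{eq:spike}, let $n=21$, $B=I$, $w=(\sqrt3,1,\dots,1)/\sqrt{23}$ and $\eta=23/9\approx2.56$. Condition \eqref{eq:crit} is checked in Appendix \ref{app:main}. For a generic initial point and all sufficiently small $\mu$, gradient descent diverges, and VAV stays bounded but never approaches the minimizer. RSAV and pooled VAV converge linearly. Table \ref{tab} collects the proved bounds.

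\begin{table}[ht]
\centering
\caption{Bounds on the threshold for $\eta L$ when $\psi=0.95$}\label{tab}
\begin{tabular}{lcc}
\hline
Method & Lower bound & Upper bound\\ \hline
Gradient descent & $2$ & $2$\\
RSAV (one energy) & $3.6$ & --\\
VAV ($n$ energies) & $2+(0.4-o(1))/n$ & $2+(8+o(1))/n$\\
Pooled VAV (any $n$) & $2.94$ & --\\ \hline
\end{tabular}
\end{table}

\subsection{Regression Task: A Random Dominant Feature}
Up to a translation, \eqref{eq:spike} is the population loss of noiseless linear regression with feature covariance $ww^\top+\mu B$. The failure does not depend on a special choice of $w$.

\begin{corollary}\label{cor:random}
Fix $\psi\in(0,1)$, and draw $w$ uniformly from the unit sphere of $\mathbb R^n$. With probability tending to one as $n\to\infty$, the conclusion of Theorem \ref{thm:stall} holds for every positive definite $B$ and every $\eta$ with
\[
2+\frac{5\log n}{n}\le\eta\le\frac{\log n}{2}.
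\]
\end{corollary}

In particular, every fixed $\eta>2$ is covered in high dimension.

\section{Discussion of the Results}

\subsection{Interpreting the Results}
\begin{itemize}
\item \textbf{Stability and Convergence:} Energy dissipation and a bounded loss both hold in the examples where VAV stalls. Neither property shows that a large learning rate will reach a stationary point.
\item \textbf{Relation to Experiments:} The threshold is a guarantee over a class of losses, and individual problems may tolerate much larger rates, as reported in \cite{vav}. In our examples the loss can also fall by many orders of magnitude before the stall, although the distance to the minimizer remains of order one.
\item \textbf{Scope:} The limit of $n(K_n-2)$, if it exists, and the exact value of $K_1$ remain undetermined. Our convergence results do not cover mini-batch noise or the scheduler of \cite{vav}. The counterexamples apply to any stochastic model that includes the noiseless case.
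\end{itemize}

\subsection{Considerations for Implementation}
\begin{itemize}
\item \textbf{Number of Energies:} The threshold depends on the number of blocks, whatever their sizes. Using one energy per layer, or pooling, therefore gives a better guarantee than using one per parameter.
\item \textbf{The Shift:} Theorem \ref{thm:main} holds for every fixed $c$. A shift chosen independently of the problem cannot remove the $1/n$ behavior.
\item \textbf{Monitoring:} The useful diagnostic is $\min_i\rho_{t,i}$, since one exhausted coordinate is enough for failure. With exact gradients, a value below $1/2$ certifies that \eqref{eq:range} is violated.
\end{itemize}

\section{Conclusion}
Relaxed energy methods converge on all smooth losses at learning rates beyond the limit of gradient descent, without a positive lower bound on the loss. Splitting the energy into $n$ separate variables reduces this margin to order $1/n$, and the reduction already appears in least squares problems with a random dominant direction. Pooling the energies keeps coordinatewise steps and a constant margin.

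\appendix
\section{Theoretical Analysis}\label{app}

\subsection{The Loss is Stable}
\begin{proof}[Proof of Theorem \ref{thm:stable}]
Let $m=\min_{s\le t}F_s$, so that $\tilde r_{t+1,i}\le m\le F_t$. If $Km\le2F_t$, then every $P_{t,i}\le0$ and $F_{t+1}\le F_t$. Otherwise $P_{t,i}\le q_{t,i}\,m(Km-2F_t)$, and \eqref{eq:sumq} and \eqref{eq:descent} give
\[
F_{t+1}^2\le F_t^2+Km(Km-2F_t)=(Km-F_t)^2 .
\]
In both cases $F_{t+1}\le\max\{F_t,(K-1)m\}$. The theorem follows by induction on $t\ge s$.
\end{proof}

\subsection{Convergence Below the Threshold}
Put $\beta=(K-2)_+/(2(1-\psi))$. Since $\tilde r_{t+1,j}\le F_t$, inequality \eqref{eq:diss} gives, for every block $j$,
\begin{equation}\label{eq:charge}
P_{t,j}\le(K-2)_+\,q_{t,j}\tilde r_{t+1,j}^2
\le\beta\bigl(1-\theta(q_{t,j})^2\bigr)r_{t,j}^2
\le\beta\,(r_{t,j}^2-r_{t+1,j}^2).
\end{equation}
In the next two proofs we fix a block $i$ and abbreviate $q=q_{t,i}$ and $\tilde r=\tilde r_{t+1,i}$.

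\begin{proof}[Proof of Theorem \ref{thm:track}]
\textbf{Stage I: Tracking the loss.}
Let $\gamma=(1+(n-1)\beta)^{-1/2}$. Condition \eqref{eq:range} reads
\begin{equation}\label{eq:gamma}
K\le4\gamma^2(2\psi-1).
\end{equation}
We have $\gamma^2\ge1/2$: if $K\le2$ then $\gamma=1$, and if $K>2$ this follows from \eqref{eq:gamma}. Define
\[
V_t=F_t^2+\beta\sum_{j\ne i}r_{t,j}^2 .
\]
Then $F_t^2\le V_t\le F_t^2/\gamma^2$. By \eqref{eq:descent} and \eqref{eq:charge}, $V_{t+1}\le V_t+P_{t,i}$.

We prove by induction that $V_t\le4\gamma^2r_{t,i}^2$. This holds whenever $r_{t,i}=F_t$, because $\gamma^{-2}\le4\gamma^2$. In particular it holds at $t=0$. By \eqref{eq:min}, it remains to treat a step with $r_{t+1,i}^2=(1+2\psi q)\tilde r^2$. Let $u=\sqrt{V_t}/r_{t,i}\in[1,2\gamma]$. Since $F_t\ge\gamma\sqrt{V_t}$,
\[
\frac{V_{t+1}}{\tilde r^2}\le(1+q)^2u^2-2\gamma q(1+q)u+Kq .
\]
The right side increases for $u\ge1$. Evaluating it at $u=2\gamma$ and using \eqref{eq:gamma},
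\[
\frac{V_{t+1}}{\tilde r^2}\le4\gamma^2(1+q)+Kq\le4\gamma^2(1+2\psi q).
\]
This closes the induction, and $F_t^2\le V_t\le4r_{t,i}^2$ follows.

\medskip\noindent\textbf{Stage II: The rates.}
Since $\psi>1/2$, we have $q+2(1-\psi)\ge2(1-\psi)(1+q)$. Also $q\le K\le4$. Hence \eqref{eq:diss} gives
\[
r_{t,i}^2-r_{t+1,i}^2\ge\frac{2(1-\psi)q}{1+q}\,r_{t,i}^2
\ge\frac{(1-\psi)qF_t^2}{10}=\frac{(1-\psi)\eta}{20}\|G_{t,i}\|^2 .
\]
Summing over $t$ and $i$ proves (a).

If $K<2$, then $\tilde r\ge F_t/6$. Thus $P_{t,i}\le-(2-K)q\tilde rF_t\le-(2-K)\eta\|G_{t,i}\|^2/12$, and \eqref{eq:descent} gives (b).

For (c), Bernoulli's inequality $1+2\psi q\le(1+q)^{2\psi}$ gives $\theta(q)\le(1+q)^{-(1-\psi)}$. As long as $F_t>0$, the hypothesis gives $\sum_jq_{t,j}\ge\eta\nu$, and therefore $\prod_j\theta(q_{t,j})\le(1+\eta\nu)^{-(1-\psi)}$. Now use $F_t\le2(\prod_jr_{t,j})^{1/n}$ and $r_{t+1,j}\le\theta(q_{t,j})r_{t,j}$.
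\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
By enlarging $L$, assume $K=2+\varepsilon$ with $\varepsilon=\kappa/n$. Throughout, $n$ is large in terms of $\psi$ and $\kappa$. Set
\[
b=n\beta=\frac{\kappa}{2(1-\psi)},\qquad \delta=130(1+b)\varepsilon,\qquad e_t=r_{t,i}^2,
\]
and
\[
V_t=F_t^2+\beta\sum_{j\ne i}(r_{t,j}^2-4e_t)_+ .
\]
We prove by induction that $V_t\le(4+\delta)e_t$. Since $r_{t,j}\le F_t$, this holds whenever $F_t^2\le(4+130\varepsilon)e_t$, and in particular at $t=0$. So assume the claim at time $t$, and assume $F_{t+1}^2>(4+130\varepsilon)e_{t+1}$. Then $e_{t+1}=(1+2\psi q)\tilde r^2$ by \eqref{eq:min}.

\medskip\noindent\textbf{Stage I: The step of block $i$ is small.}
Let $u=F_t/r_{t,i}$, so $1\le u^2\le4+\delta$. Put
\[
H(v)=(1+q)^2v^2-2q(1+q)v+Kq,
\]
which increases for $v\ge1$. By \eqref{eq:charge} and \eqref{eq:sumq},
\[
\sum_{j\ne i}P_{t,j}\le\varepsilon KF_t^2=\varepsilon Ku^2(1+q)^2\tilde r^2\le80\varepsilon\tilde r^2 .
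\]
Thus \eqref{eq:descent} gives $H(u)+80\varepsilon>(4+130\varepsilon)(1+2\psi q)$. As $H(2)=4+(4+K)q$, we obtain
\[
H(u)-H(2)>\sigma q+50\varepsilon,\qquad \sigma=8\psi-4-K .
\]
Here $\sigma$ tends to $8\psi-6>0$. So $u>2$, and $H(u)-H(2)\le(1+q)^2(u^2-4)\le10(u^2-4)$. It follows that
\[
u^2>4+5\varepsilon\ge K^2\qquad\text{and}\qquad q\le10\delta/\sigma=O(1/n).
\]

\medskip\noindent\textbf{Stage II: Charging the other blocks.}
Let $j\ne i$. If $P_{t,j}>0$, then $\theta(q_{t,j})r_{t,j}\ge\tilde r_{t+1,j}>2F_t/K\ge2r_{t,i}$. In that case \eqref{eq:charge} gives
\[
P_{t,j}\le\beta\left[(r_{t,j}^2-4e_t)_+-(r_{t+1,j}^2-4e_t)_+\right].
\]
The same inequality holds if $P_{t,j}\le0$, since the bracket is nonnegative. Replacing $e_t$ by $e_{t+1}$ raises the last positive part by at most $4(e_t-e_{t+1})$. Hence
\[
V_{t+1}\le V_t+P_{t,i}+4b(e_t-e_{t+1}).
\]
Because $F_t\ge2\tilde r$, we have $P_{t,i}\le-(4-K)q\tilde r^2$. Also $e_t-e_{t+1}=q(q+2(1-\psi))\tilde r^2$. The increment of $V_t-(4+\delta)e_t$ is therefore at most $q\tilde r^2$ times
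\[
(4+\delta+4b)\bigl(q+2(1-\psi)\bigr)-(4-K)=8(1-\psi)+4\kappa-2+O(1/n).
\]
This is negative for large $n$, because $\kappa<2\psi-3/2$. The induction is complete, and $F_t^2\le5e_t$. The proof of Theorem \ref{thm:track}(a) now applies with $25$ in place of $20$.
\end{proof}

\subsection{A Bound on Late Progress}
The proof below uses a blockwise form of the alternative between a small gradient and a small energy in \cite[Lemma 3.2]{feng}.

\begin{lemma}\label{lem:late}
Suppose that $F$ is convex and that $\{x_t:t\ge T\}$ has diameter at most $D$. Then, for every integer $N\ge2$,
\[
\min_{T\le t\le T+N}F_t-\inf_{t\ge T}F_t\le C\,(D+F_T)\sqrt{\frac{\log N}{N}},
\]
where $C$ depends only on $n,\eta,\psi$ and an upper bound for $K$.
\end{lemma}

\begin{proof}
By \eqref{eq:diss} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:move}
\|x_{t,i}-x_{s,i}\|\le r_{s,i}\sqrt{\frac{\eta(t-s)}{1-\psi}}\qquad(s\le t).
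\end{equation}
Shift time so that $T=0$; of the initial energies we use only $r_{0,i}\le F_0$. Put $m_N=\min_{t\le N}F_t$. It suffices to prove
\begin{equation}\label{eq:dyadic}
m_N-m_{2N}\le C'(D+F_0)\sqrt{\log N/N},
\end{equation}
since summing this over $N,2N,4N,\dots$ gives the lemma. We may assume $m_N>0$.

For $0\le q\le K$, the identity in \eqref{eq:diss} gives $\theta(q)\le e^{-\chi q}$ with $\chi=(1-\psi)/(1+K)^2$. Let $S_t=\{i:r_{t,i}\le F_0/N\}$, a set that grows with $t$. If $i\notin S_t$, then $\sum_{s<t}q_{s,i}\le\chi^{-1}\log N$. Consequently
\[
\sum_{t<N}\ \sum_{i\notin S_t}q_{t,i}\le n\,(K+\chi^{-1}\log N).
\]
Choose $s<N$ for which the inner sum is at most its average. Write $v=\nabla F(x_s)$, so that $q_{s,i}=2\eta\|v_i\|^2$. The part of $v$ outside $S_s$ has norm $O(\sqrt{\log N/N})$, and $\|v\|^2\le K/(2\eta)$. For $N\le t\le2N$, each block in $S_s$ lies within $O(F_0/\sqrt N)$ of its position at time $s$, by \eqref{eq:move}. Convexity gives
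\[
F_t\ge F_s+\langle v,x_t-x_s\rangle\ge m_N-O\bigl(D\sqrt{\log N/N}\bigr)-O\bigl(F_0/\sqrt N\bigr),
\]
which proves \eqref{eq:dyadic}.
\end{proof}

\subsection{Stalling Above the Threshold}
\begin{proof}[Proof of Theorem \ref{thm:stall}]
Write
\[
s_t=\langle w,x_t\rangle,\qquad \phi_t=|s_t|/\sqrt2,\qquad a_t=\sum_ip_ir_{t,i}.
\]
The first excluded hyperplane is $\langle w,x_0\rangle=0$, so $\phi_0>0$. By \eqref{eq:crit} and the monotonicity of $\theta$, we can choose $\lambda$ with
\[
\theta_1<\lambda<\min\Bigl\{1-\Gamma,\ \min_{j\in J}\theta_j\Bigr\}.
\]
Choose $\hat\theta_i\in(\theta_i,1)$ for every $i$, with $\hat\theta_1=\lambda^{1+\alpha}$ for some $\alpha>0$. Put
\[
X=\|x_0\|+2\phi_0\sqrt\eta\,\sum_i(1-\hat\theta_i)^{-1}.
\]
We will choose a large constant $M\ge1$, and then take $\mu$ small. Implied constants never depend on $\mu$, $c$ or $t$. In Stages I and II they do not depend on $M$ either, and $\mu=c=0$ is allowed. Define
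\[
T=\inf\{t:\phi_t\le M\sqrt\mu\}\in\{0,1,\dots,\infty\}.
\]
For small $\mu$ we have $T\ge1$ and $F_0\le2\phi_0$.

\medskip\noindent\textbf{Stage I: The dynamics before time $T$.}
Suppose $t<T$ and $\|x_t\|\le X$. Then $F_t^2=\phi_t^2+O(\mu)$ and $G_t=s_tw+O(\mu)$. As $\sqrt\mu\le\phi_t\le X$, it follows that $F_t=O(\phi_t)$ and
\[
\frac{G_t}{F_t}=\sqrt2\,\operatorname{sgn}(s_t)\,w+O(\mu/\phi_t^2),\qquad q_{t,i}=\bar q_i+O(\mu/\phi_t^2).
\]
Therefore
\begin{equation}\label{eq:approx}
0\le F_t-\phi_t=O(\mu/\phi_t),\qquad \theta(q_{t,i})=\theta_i+O(\mu/\phi_t^2).
\end{equation}
Take the inner product of \eqref{eq:x} with $w$, and use $r_{t,i}\le F_t$. This gives
\begin{equation}\label{eq:flip}
-\operatorname{sgn}(s_t)\,\frac{s_{t+1}}{\sqrt2}=a_t-\phi_t+O(\mu/\phi_t).
\end{equation}
Since $\mu/\phi_t^2\le M^{-2}$, a large $M$ ensures that $\theta(q_{t,i})\le\hat\theta_i$ for all $i$, and $\theta(q_{t,j})\ge\lambda$ for $j\in J$. Induction with \eqref{eq:step}, \eqref{eq:min} and the definition of $X$ now shows
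\begin{equation}\label{eq:geom}
r_{t,i}\le2\phi_0\hat\theta_i^{\,t}\quad\text{and}\quad\|x_t\|\le X\qquad\text{for all finite }t\le T .
\end{equation}
Thus the estimates of this stage hold for every $t<T$.

\medskip\noindent\textbf{Stage II: The oscillation outlasts the first energy.}
Let $y_t=\phi_0\lambda^t$. Initially $\phi_0=y_0\le r_{0,j}$. We claim that, whenever $y_t>M\sqrt\mu$,
\begin{equation}\label{eq:claim}
s_ts_{t+1}<0,\qquad \phi_{t+1}\ge y_{t+1},\qquad r_{t+1,j}\ge y_{t+1}\quad(j\in J).
\end{equation}
Assume this at all earlier times. Then $t<T$, $\phi_t\ge y_t$, and $r_{t,j}\ge y_t$ for $j\in J$. The key estimate is
\begin{equation}\label{eq:key}
a_t-\phi_t\ge(1-\Gamma)y_t-O(\mu/y_t).
\end{equation}
To prove it, let $I=\{i:r_{t,i}=F_t\}$ and $p_I=\sum_{i\in I}p_i$.

Suppose first that $p_I\ge1$, as is the case at $t=0$. By the first condition in \eqref{eq:crit},
\[
a_t-\phi_t\ge(p_I-1)F_t+\sum_{j\in J\setminus I}p_jr_{t,j}\ge\Bigl(\sum_{j\in J}p_j-1\Bigr)y_t\ge y_t .
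\]

Suppose next that $p_I<1$, so $t\ge1$. Put $m=\min\{\phi_{t-1},\phi_t\}\ge y_t$. For $i\in I$, \eqref{eq:approx} gives
\[
r_{t-1,i}-r_{t,i}\le F_{t-1}-F_t\le\phi_{t-1}-\phi_t+O(\mu/y_t).
\]
For $i\notin I$, we have $r_{t,i}=\theta(q_{t-1,i})r_{t-1,i}$ and $r_{t,i}\le\min\{F_{t-1},F_t\}$. Using \eqref{eq:approx} and $r_{t-1,i}=O(\phi_{t-1})$,
\[
r_{t-1,i}-r_{t,i}=(\theta_i^{-1}-1)\,r_{t,i}+O(\mu/y_t)\le(\theta_i^{-1}-1)\,m+O(\mu/y_t).
\]
Summing with weights $p_i$ yields
\[
a_{t-1}-a_t\le p_I(\phi_{t-1}-\phi_t)+\Gamma m+O(\mu/y_t).
\]
Since $s_{t-1}s_t<0$, \eqref{eq:flip} at time $t-1$ says that $a_{t-1}=\phi_{t-1}+\phi_t+O(\mu/y_t)$. Hence
\[
a_t-\phi_t\ge(1-p_I)\phi_{t-1}+p_I\phi_t-\Gamma m-O(\mu/y_t)\ge(1-\Gamma)m-O(\mu/y_t).
\]
This proves \eqref{eq:key} in both cases.

Now $\mu/y_t\le y_t/M^2$ and $\lambda<1-\Gamma$. For large $M$, the right side of \eqref{eq:flip} is therefore at least $\lambda y_t$. This gives the first two parts of \eqref{eq:claim}. The third follows from \eqref{eq:min}, since $F_{t+1}\ge\phi_{t+1}$ and $\theta(q_{t,j})\ge\lambda$.

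Fix $M$ from now on. If $T<\infty$, then \eqref{eq:claim} forces $y_T\le M\sqrt\mu$. By \eqref{eq:geom},
\begin{equation}\label{eq:drained}
r_{T,1}\le2\phi_0(\lambda^T)^{1+\alpha}=O\bigl(\mu^{(1+\alpha)/2}\bigr).
\end{equation}

\medskip\noindent\textbf{Stage III: The first coordinate is away from zero.}
Let $\bar x_t$ be the run with $\mu=c=0$. Stages I and II show that its loss is positive at every step and that it converges geometrically to a point $\bar x_\infty$. Its increments depend on $x_0$ only through $s_0$, and they are odd and positively homogeneous in $s_0$. So
\[
\bar x_\infty=x_0-\langle w,x_0\rangle z
\]
for a vector $z$ independent of $x_0$. The linear form $x_0\mapsto x_{0,1}-z_1\langle w,x_0\rangle$ is nonzero, because $w$ is not a multiple of the first basis vector. Its kernel is the second excluded hyperplane.

Put $4\zeta=|\bar x_{\infty,1}|>0$, and choose $t_0$ with $2\phi_0\sqrt\eta\,\hat\theta_1^{\,t_0}/(1-\hat\theta_1)\le\zeta/2$. By \eqref{eq:step} and \eqref{eq:geom}, the first coordinate of either run moves by at most $\zeta/2$ between time $t_0$ and that run's time $T$. The update is continuous in $(x,r,\mu,c)$ where $F>0$. For small $\mu$ we therefore have $|x_{t_0,1}-\bar x_{t_0,1}|\le\zeta$, and also $y_{t_0}>M\sqrt\mu$, so that $T>t_0$. It follows that
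\begin{equation}\label{eq:away}
|x_{t,1}|\ge2\zeta\qquad\text{for all finite }t\text{ with }t_0\le t\le T .
\end{equation}
For $t\le t_0$ we have $\|x_t\|\ge\phi_t\ge y_{t_0}$. This proves the theorem if $T=\infty$.

\medskip\noindent\textbf{Stage IV: No recovery after time $T$.}
Assume $T<\infty$. Since $F_T=O(\sqrt\mu)$, Theorem \ref{thm:stable} gives $F_t=O(\sqrt\mu)$ for all $t\ge T$. As $B$ is positive definite, $\|x_t\|=O(1)$ for these $t$.

Let $N=\lfloor\mu^{-1-\alpha/2}\rfloor$. By \eqref{eq:move} and \eqref{eq:drained}, the first coordinate moves by $O(\mu^{\alpha/4})$ during $[T,T+N]$. By \eqref{eq:away}, on this interval $|x_{t,1}|\ge\zeta$, and hence
\[
f_\mu(x_t)\ge2\delta_0\mu,\qquad \delta_0:=\lambda_{\min}(B)\zeta^2/4 .
\]
The function $F$ is the Euclidean norm of an affine map, so it is convex. Also $\sqrt{\log N/N}=o(\sqrt\mu)$. Lemma \ref{lem:late} gives $\inf_{t\ge T}F_t\ge\sqrt{2\delta_0\mu+c}-o(\sqrt\mu)$. Since $c\le\mu$, for small $\mu$ we obtain
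\begin{equation}\label{eq:floor}
f_\mu(x_t)\ge\delta_0\mu\qquad\text{for all }t\ge T .
\end{equation}

It remains to turn this into a distance bound. Fix $\varrho\in(0,\zeta)$ with $4\varrho^2\|B\|\le\delta_0$. If $t\ge T$ and $\|x_t\|\le2\varrho$, then \eqref{eq:floor} gives $|s_t|\ge\sqrt{\delta_0\mu}$. Thus $|G_{t,i}|\ge|w_i|\sqrt{\delta_0\mu}-O(\mu)$ for every $i$. Since no $w_i$ vanishes and $F_t=O(\sqrt\mu)$, all $q_{t,i}$ exceed a positive constant.

Each step taken from this ball after time $T$ therefore shrinks all energies by a fixed factor. By \eqref{eq:step}, these steps have total length $O(\sqrt\mu)$. Any step that enters the ball after time $T$ also has length $O(\sqrt\mu)$, and $\|x_T\|\ge2\zeta>2\varrho$. Hence $\|x_t\|\ge2\varrho-O(\sqrt\mu)\ge\varrho$ for all $t\ge T$. The theorem holds with $\delta=\min\{\varrho,y_{t_0}\}$.
\end{proof}

\subsection{The Threshold and the Random Example}\label{app:main}
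\begin{proof}[Proof of Theorem \ref{thm:main}]
For $n=1$, condition \eqref{eq:range} is $K\le8\psi-4$. For general $n$, take $K=2+\varepsilon$ with $\varepsilon=(1-\psi)(4\psi-3)/n$. Since $K\le4$, the left side of \eqref{eq:range} is at most
\[
2+\varepsilon+\frac{2(n-1)\varepsilon}{1-\psi}\le2+\frac{2n\varepsilon}{1-\psi}=8\psi-4 .
\]
That left side increases with $K$, so Theorems \ref{thm:track} and \ref{thm:large} give all the lower bounds.

For the upper bounds, let $n\ge21$ and $2<\tau\le3$. Choose $\eta$ and $w$ so that
\[
\bar q_1=\frac{2\tau}{n-3},\qquad \bar q_j=\frac2{n-3}\quad(j\ge2),\qquad
\eta=\sum_i\bar q_i=2+\frac{4+2\tau}{n-3}.
\]
Then $J=\{2,\dots,n\}$, $\sum_{j\in J}p_j=2$ and $\bar q_1\le1/3$. The function $h(q)=1/\theta(q)-1$ vanishes at $0$ and satisfies
\[
h''(q)=\frac{\psi(3\psi-2-\psi q)}{(1+2\psi q)^{5/2}}\ge0\qquad(0\le q\le1/3,\ \psi\ge3/4).
\]
Thus $h(\bar q_j)\le h(\bar q_1)/\tau$ for $j\ge2$, and $\Gamma\le(2/\tau+p_1)h(\bar q_1)$. Since $1-\theta_1=\theta_1h(\bar q_1)$, condition \eqref{eq:crit} holds as soon as $\theta_1-p_1>2/\tau$.

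The difference $\theta_1-p_1$ decreases with $\bar q_1$ and increases with $\psi$. It is therefore at least $\frac34\sqrt{3/2}-\frac14>\frac23$, so $\tau=3$ works for all $n\ge21$. It tends to $1$ as $n\to\infty$, so every fixed $\tau\in(2,3]$ works for large $n$.

Theorem \ref{thm:stall} now gives runs that stay away from the minimizer, with $K$ arbitrarily close to $\eta$. By strong convexity, their gradients stay away from zero. This covers $c=0$. For a given $c>0$, take the run with shift $\mu$ and multiply all $x_t$ and $r_t$ by $\sqrt{c/\mu}$. The result is a run on $f_\mu$ with shift $c$. Taking $\tau=3$, and letting $\tau\downarrow2$, gives the two upper bounds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:random}]
Write $w=Z/\|Z\|$ with $Z$ standard Gaussian, and relabel so that $|w_1|$ is largest. Almost surely no entry vanishes and $J=\{2,\dots,n\}$. The law of large numbers and the convergence $\max_iZ_i^2/(2\log n)\to1$ give, in probability,
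\[
nw_1^2=(2+o(1))\log n,\qquad n\sum_iw_i^4=3+o(1).
\]
The sum $\sum_{j\in J}p_j$ increases with $\eta$. At $\eta=2+5\log n/n$ it is at least
\[
\eta(1-w_1^2)-\eta^2\sum_iw_i^4=2+(1+o(1))\frac{\log n}{n}.
\]
Uniformly for $\eta\le\frac12\log n$ we have $\max_i\bar q_i\to0$. Since $\theta'(0)=-(1-\psi)$,
\[
\frac{\Gamma}{1-\theta_1}=(1+o(1))\,\frac{\eta\sum_iw_i^4}{w_1^2}\le\frac34+o(1).
\]
Both conditions in \eqref{eq:crit} hold on the whole interval with probability tending to one.
\end{proof}

\subsection{Convergence of Pooled VAV}
\begin{proof}[Proof of Theorem \ref{thm:pool}]
By enlarging $L$, assume $K\ge2$. Note that $K<3$. The common energy satisfies $r_{t+1}=\min\{F_{t+1},\theta(q)r_t\}$, where $q=\max_iq_{t,i}$. Assume inductively that $u=F_t/r_t\in[1,2]$. By \eqref{eq:descent},
\[
\frac{F_{t+1}^2}{r_t^2}\le\Phi(u):=u^2+\sum_i\frac{q_{t,i}\bigl(K-2u(1+q_{t,i})\bigr)}{(1+q_{t,i})^2}.
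\]
It suffices to show $(1+q)^2\Phi(u)\le4(1+2\psi q)$. Since $\Phi$ is convex, we check the endpoints, treating one block with $q_{t,i}=q$ separately.

At $u=2$ the other terms are nonpositive, so
\[
(1+q)^2\Phi(2)\le4+(4+K)q\le4(1+2\psi q).
\]
At $u=1$ the other terms total at most $(K-2)(K-q)$, by \eqref{eq:sumq}. Hence
\begin{align*}
(1+q)^2\Phi(1)&\le1+(K-q)\bigl[q+(K-2)(1+q)^2\bigr]\\
&=(K-1)^2(1+2q)-\bigl(1-(K-2)^2\bigr)q^2-(K-2)q^3\\
&\le4\psi(1+2q)\le4(1+2\psi q).
\end{align*}
Thus $r_t\le F_t\le2r_t$ for all $t$. Stage II of the proof of Theorem \ref{thm:track} uses only this bound, \eqref{eq:step}, \eqref{eq:diss}--\eqref{eq:descent} and $r_{t+1,i}\le\theta(q_{t,i})r_{t,i}$. All of these hold for pooled VAV, so (a)--(c) follow.
\end{proof}

\end{document}
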